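\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{From ranking tables to metrics:\\ counting ranking systems without short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a ranking system, each of $n$ objects ranks all the others by similarity to itself. The system is $k$-concordant if its comparisons contain no directed cycle of length at most $k$, and it comes from a metric exactly when they contain no directed cycle at all. Darling, Grilliette and Logan designed rank-based linkage around 3-concordant systems, and raised the problems of counting and sampling them. We count the whole hierarchy. For fixed $k$ and $t=\lfloor k/2\rfloor$, the number of $k$-concordant systems is
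\[
n^{\frac{t}{2t-1}n^2}\,e^{O(n^2)}.
\]
The coefficients $1,\frac23,\frac35,\dots$ decrease to the value $\frac12$ that belongs to metrics. The count comes within a factor $e^{O(n^2)}$ of the metric count exactly when $k=\Omega(\log n)$. We deduce the number of triplet queries needed to learn a $k$-concordant system, up to $O(n^2)$. We also show that a uniformly random 3-concordant system contradicts every metric in a positive proportion of its comparisons. Its density of 4-cycles is bounded away from zero, contrary to the exponential decay that those authors suggested.
\end{abstract}

{\small\noindent\textbf{Keywords:} ordinal data, triplet comparison, orientation, hypergraph containers\\
\textbf{MSC class:} Primary: 05A16; Secondary: 05C20, 05C76, 62H30}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation from comparison-based learning}
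Rank-based linkage \cite{dgl} and partitioned local depth \cite{ber} examine objects three at a time. They can therefore work with data that are consistent on every triple but fit no metric. This raises three questions.
\begin{enumerate}
\item[(a)] How much \emph{generality} is gained by assuming local consistency instead of a metric?
\item[(b)] How long are the cycles one must forbid before that gain disappears?
\item[(c)] What does a \emph{typical} locally consistent data set look like? The uniform distribution on such data is the null model proposed in \cite[Section 7]{dgl}.
\end{enumerate}

\subsection{Ranking systems as orientations}
Let $S=\{1,\dots,n\}$, where $n\ge2$, and put $N=\binom n2$. Write $xy$ for the pair $\{x,y\}$. A \textbf{ranking system} $r$ consists of a bijection $r_x:S\setminus\{x\}\to\{1,\dots,n-1\}$ for each object $x\in S$. It orients the line graph of the complete graph on $S$ by the rule
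\[
xy\rightarrow xz\iff r_x(y)<r_x(z).
\]
Each arc is a \textbf{triplet comparison}. There are $((n-1)!)^n$ ranking systems, and $m!\ge(m/e)^m$ gives
\begin{equation}\label{e:all}
(n^2/30)^N\le((n-1)!)^n\le(n^2)^N.
\end{equation}

\subsection{The concordance hierarchy}
Following \cite{dgl}, call $r$ \textbf{$k$-concordant} if its orientation has no directed cycle of length at most $k$. For $k=2$ this is no restriction. For $k=\infty$ the system is called \textbf{concordant}, which is equivalent to being induced by a metric \cite[Lemma 5.5]{bar}.

Let $R_k(n)$ be the number of $k$-concordant systems on $S$, and let $P_k(n)$ be their proportion among all systems. Throughout,
\[
t=\lfloor k/2\rfloor,\qquad D=n^{1/(2t-1)},
\]
with $D=1$ when $k=\infty$. Logarithms are natural unless a base is shown.

\subsection{Goal and outline}
The main result is Theorem \ref{th:main}: for every fixed $k$,
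\[
(c\,nD)^N\le R_k(n)\le(C_k\,nD)^N.
\]
Informally, for each pair of objects a metric allows about $n$ choices of the two ranks $(r_x(y),r_y(x))$. Local consistency allows about $D$ times as many. Table \ref{t:exp} lists the first cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c|c}
$k$ & $2,3$ & $4,5$ & $6,7$ & $8,9$ & $\infty$\\ \hline
Order of $R_k(n)^{1/N}$ & $n^2$ & $n^{4/3}$ & $n^{6/5}$ & $n^{8/7}$ & $n$\\
Limit of $\log R_k(n)/(n^2\log n)$ & $1$ & $2/3$ & $3/5$ & $4/7$ & $1/2$
\end{tabular}
\caption{\textit{Growth of the number of $k$-concordant ranking systems.}}\label{t:exp}
\end{table}

\begin{enumerate}
\item[(a)] Section \ref{s:lower} constructs enough systems for the lower bound.
\item[(b)] Section \ref{s:cycles} is the core of the paper. It shows that any large set of candidate rank pairs contains well-spread directed cycles.
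\item[(c)] Section \ref{s:count} deduces the upper bound and the query complexity of learning.
\item[(d)] Section \ref{s:long} lets $k$ grow, and locates the transition to the metric count at $k$ of order $\log n$.
\item[(e)] Section \ref{s:null} treats the null model, including the 4-cycle puzzle and the random walk of \cite{dgl}. It ends with the questions left open.
\end{enumerate}

\subsection{Related literature}
For 3-concordant systems, \cite{dgl} gives exact counts for $n=4,5$ and simulations up to $n=10$. We know of no earlier asymptotic count for any finite $k\ge3$. The last column of Table \ref{t:exp} is not new, since it follows from general bounds on acyclic orientations \cite{ks}. Orientations that avoid a directed cycle have been counted for extremal and for random host graphs \cite{ay,ckmm,ccm}. Kozma and Moran \cite{km} connected orientation counting with shattering. Typical metrics, sampled by their numerical distances, are studied by entropy methods in \cite{kmps}.

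Our upper bound follows the strategy of Morris and Saxton \cite{ms}, who combined balanced supersaturation with the hypergraph containers of \cite{bms,st}. The scale $n^{1/(2t-1)}$ is familiar from even cycles in random graphs \cite{kks}. The new ingredient is Proposition \ref{p:spread}, a supersaturation theorem for cycles of strict inequalities between ranks. Other borrowed techniques are credited where they are used.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Layered ranking systems}\label{s:lower}

\subsection{Layers of large girth}
\begin{defn}
A \emph{layering} is a map $\chi:\binom S2\to\Z$. Each of its level sets is a graph on $S$, called a \emph{layer}. A ranking system \emph{respects} $\chi$ if $r_x(y)<r_x(z)$ whenever $\chi(xy)<\chi(xz)$.
\end{defn}

\begin{lem}\label{l:layer}
In any ranking system, the pairs on a shortest directed cycle form a closed trail in the complete graph on $S$. If no layer of $\chi$ contains a cycle of length at most $k$, then every system that respects $\chi$ is $k$-concordant.
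\end{lem}
\begin{proof}
A shortest directed cycle has no two consecutive arcs $xy\to xy'\to xy''$ based at the same object, because transitivity gives $xy\to xy''$. So it has the form $x_0x_1\to x_1x_2\to\dots\to x_{j-1}x_0\to x_0x_1$, with distinct pairs. This is a closed trail. If the system respects $\chi$, then $\chi$ never decreases along an arc. The trail then lies in one layer, which must contain a cycle of length at most $j$.
\end{proof}

\begin{ex}[Binary hierarchy]\label{ex:tree}
Let $n=2^h$, and label the objects by binary strings with positions $0,\dots,h-1$. Let $\chi(xy)$ be the highest position at which $x$ and $y$ differ. Every layer is bipartite, and each object has degree $2^j$ in layer $j$. A uniformly random $r_x$ lists the layers in order with probability
\[
\prod_{j=0}^{h-1}\binom{2^{j+1}-1}{2^j}^{-1}\ge\prod_{j=0}^{h-1}2^{-2^{j+1}}=4^{-(n-1)}.
\]
Hence $P_3(n)\ge16^{-N}$.
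\end{ex}

\subsection{Weights and restriction to subsets}
Give the ordered pairs of distinct objects independent weights $u_x(y)$, uniform on $[0,1]$. Let $x$ rank the other objects by increasing $u_x$. The resulting system is uniformly distributed, so the set $W_k(n)$ of weight arrays that give $k$-concordant systems has volume $P_k(n)$.

\begin{lem}\label{l:restrict}
Let $B\subseteq[0,1]^{n(n-1)}$ have positive volume and be invariant under permutations of $S$. Let $U$ be uniform on $B$, and let $U'$ be its restriction to the first $m$ objects, where $2\le m\le n$. If $\alpha=\Pr[U'\in W_k(m)]$, then
\[
\frac{\log\vol B}{N}\le\frac{H(\alpha)+\alpha\log P_k(m)}{\binom m2},
\]
where $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.
\end{lem}
\begin{proof}
Let $h$ denote differential entropy. Shearer's inequality \cite{cgfs} states that $d\,h(U)\le\sum_T h(U_T)$ if the sets $T$ cover each coordinate exactly $d$ times. Apply it to the restrictions to all sets of $m$ objects. By symmetry,
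\[
\log\vol B=h(U)\le N\,h(U')/\tbinom m2.
\]
Splitting according to whether $U'\in W_k(m)$ gives $h(U')\le H(\alpha)+\alpha\log P_k(m)$.
\end{proof}

\begin{prop}\label{p:rho}
The sequence $P_3(n)^{1/N}$ is non-increasing, and its limit $\rho$ satisfies $1/16\le\rho<1$.
\end{prop}
\begin{proof}
Take $k=3$ and $B=W_3(n)$ in Lemma \ref{l:restrict}, so that $\alpha=1$. This proves monotonicity. The bounds follow from Example \ref{ex:tree} and $P_3(3)=3/4$.
\end{proof}

In particular, the rejection sampler of \cite{dgl} needs $e^{\Theta(n^2)}$ trials on average.

\subsection{Counting layerings}
\begin{prop}\label{p:lower}
There is an absolute constant $c>0$ such that $R_k(n)\ge(c\,nD)^N$ for all $n\ge2$ and $2\le k\le\infty$.
\end{prop}
\begin{proof}
Suppose that at least $\beta^N$ layerings with values in $\{1,\dots,m\}$ satisfy the girth condition of Lemma \ref{l:layer}. For each one, consider the event that $\lceil mu_x(y)\rceil=\chi(xy)$ for all $x\ne y$. These events are disjoint, so
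\begin{equation}\label{e:layers}
P_k(n)\ge(\beta/m^2)^N.
\end{equation}
With $m=4n$, greedy choice gives at least $(2n)^N$ layerings whose layers are matchings. By (\ref{e:all}), $R_\infty(n)\ge(n/240)^N$. This settles all cases in which $D$ is below an absolute constant. Proposition \ref{p:rho} settles $t=1$. So assume that $t\ge2$, that $D\ge2$, and that $n$ is large.

Put $\beta=n/D=D^{2t-2}\ge n^{2/3}$ and $m=\lceil7\beta\rceil$. Choose $m$ independent uniform bipartitions of $S$. A given pair is split by fewer than $m/3$ of them with probability at most $e^{-m/18}$. We can therefore fix the bipartitions so that every pair is split at least $m/3$ times. Call a layering of a set $E$ of pairs \emph{valid} if, for each $i$, layer $i$ uses only pairs split by bipartition $i$ and has no cycle of length at most $2t$. Its layers are bipartite, so they have no cycle of length $2t+1$ either. Let $g(E)$ be the number of valid layerings of $E$.

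We prove that $g(E\cup\{e\})\ge\beta g(E)$ for $e\notin E$ by induction on $|E|$, using Rosenfeld's counting method \cite{ros}. There are at least $\frac73\beta g(E)$ ways to take a valid layering of $E$ and put $e$ in a layer whose bipartition splits it. If the result is invalid, some cycle through $e$ of length $2j$, with $2\le j\le t$, lies in one layer. There are at most $n^{2j-2}$ possible cycles of that length. For each of them fix a second edge $e'$. The invalid layering is determined by its restriction to the set obtained from $E$ by deleting the other $2j-2$ edges of the cycle. By induction there are at most $\beta^{-(2j-2)}g(E)$ such restrictions. Thus
\[
\frac{g(E\cup\{e\})}{g(E)}\ge\frac73\beta-\sum_{j=2}^tD^{2j-2}\ge\frac73\beta-\frac43\beta=\beta.
\]
Since $m\le8\beta$, (\ref{e:all}) and (\ref{e:layers}) give $R_k(n)\ge(nD/1920)^N$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
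\section{Directed cycles among candidate rank pairs}\label{s:cycles}

In this section $t\ge2$ is fixed, $\ell=2t$, and $n$ is sufficiently large in terms of $t$. Implied constants depend only on $t$. Note that $D^{\ell-1}=n$.

\subsection{Intuition}
Imagine choosing each $(r_x(y),r_y(x))$ independently from a diagonal band of width $w$. A pair lies on about $n^{\ell-2}$ cycles of length $\ell$ in the complete graph, and each is directed with probability of order $(w/n)^{\ell-1}$. So a pair lies on about $(w/D)^{\ell-1}$ directed cycles, and avoiding them becomes expensive when $w$ exceeds $D$.

We must show that no other arrangement of the same number of candidates does better. The difficulty is that a cycle needs strict inequalities, and a closed walk through the objects may return at the wrong rank. We shall find candidates that can be perturbed in either direction. Any closed walk through these gives a directed cycle in at least one of its two directions, whatever the rank at which it returns.

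\subsection{Slots, cells and circuits}
\begin{defn}
A \emph{slot} of the object $x$ is a pair $(x,i)$, where $1\le i\le n-1$ is its \emph{rank}. A \emph{cell} between distinct objects $x$ and $y$ is a set $p=\{(x,i),(y,j)\}$. Write $p(x)=i$ and $p(y)=j$.

A \emph{circuit} is a set of $\ell$ distinct cells $p_1,\dots,p_\ell$ for which there are objects $x_0,\dots,x_\ell=x_0$, not necessarily distinct, such that $p_i$ is between $x_{i-1}$ and $x_i$ and
\begin{equation}\label{e:circuit}
p_i(x_i)<p_{i+1}(x_i)\qquad(1\le i\le\ell,\quad p_{\ell+1}=p_1).
\end{equation}
\end{defn}

A ranking system $r$ is determined by the set $I(r)$ of its $N$ cells $\{(x,r_x(y)),(y,r_y(x))\}$. Distinct cells of $I(r)$ belong to distinct pairs of objects. Hence a circuit in $I(r)$ gives a directed $\ell$-cycle.

For the rest of the section, fix an arbitrary set $A$ of cells with
\begin{equation}\label{e:size}
|A|=n^3w,\qquad w=\lambda D,\qquad\lambda\ge1.
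\end{equation}

\subsection{Choosing a scale}
Given a partition $S=X\sqcup Y$, an $X$-slot is a slot of an object in $X$, and similarly for $Y$.

\begin{lem}\label{l:scale}
There are a number $a\ge w$, a partition $S=X\sqcup Y$, and a set $B\subseteq A$ of at least $|A|/(8t)$ cells joining $X$-slots to $Y$-slots, such that:
\begin{enumerate}
\item[(i)] no $X$-slot is joined by $B$ to more than $aD$ slots of any one object;
\item[(ii)] $\sum_{x\in X,\,y\in Y}s_{xy}\le2|A|/a$, where $s_{xy}$ is the number of slots met by the cells of $B$ between $x$ and $y$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $d(u,y)$ count the cells of $A$ that join the slot $u$ to a slot of $y$. For $p=\{u,v\}\in A$, where $u$ is a slot of $x$ and $v$ is a slot of $y$, put
\[
\kappa(p)=\min\{d(u,y),d(v,x)\}.
\]
Choose an end of $p$ that attains the minimum, and call it the tail.

Put $p$ in class $0$ if $\kappa(p)<wD$, and in class $j\ge1$ if $wD^j\le\kappa(p)<wD^{j+1}$. Since $\kappa(p)<n=D^{2t-1}$, at most $2t$ classes occur. Take a largest class $j$, and set $a=wD^j$. A random partition shows that we can choose $X,Y$ so that at least a quarter of this class has an $X$-slot as its tail and a $Y$-slot as its other end. These cells form $B$, and (i) holds.

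If $j=0$, the sum in (ii) is at most $2n|X||Y|\le n^3=|A|/a$. If $j\ge1$, each slot $u$ of $x$ counted by $s_{xy}$ has $d(u,y)\ge a$, and likewise for the slots of $y$. Then (ii) follows from $\sum_{u,y}d(u,y)=2|A|$.
\end{proof}

\subsection{Switches}
Put $b=\lfloor a/(400t)\rfloor$. Since $a\ge D$ and $n$ is large, $b=\Theta(a)$.

\begin{defn}
A \emph{switch} is a triple $(P,M,Q)$ of subsets of $B$, each of size $b^2$, with all their cells between the same $x\in X$ and $y\in Y$, such that
\[
q(x)<e(x)<p(x)\quad\text{and}\quad q(y)>e(y)>p(y)\qquad(p\in P,\ e\in M,\ q\in Q),
\]
and no slot lies in more than $b$ cells of $M$. Call $M$ the \emph{middle} of the switch.
\end{defn}

\begin{lem}\label{l:switch}
There is a family of pairwise disjoint switches whose middles contain at least $|A|/(96t)$ cells in total.
\end{lem}
\begin{proof}
Fix $x\in X$ and $y\in Y$, and consider the cells of $B$ between them. List the slots of $x$ that these cells meet by increasing rank. Cut the list into consecutive groups of size $b$, the last possibly smaller. Do the same for $y$. Let box $(i,j)$ consist of the cells joining group $i$ of $x$ to group $j$ of $y$. A box has at most $b^2$ cells, and the boxes lie on at most $s_{xy}/b+1$ antidiagonals $i+j=\text{constant}$.

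Traverse an antidiagonal with $i$ increasing and $j$ decreasing. Collect its boxes into runs, ending each run as soon as it has at least $b^2$ cells. A completed run has fewer than $2b^2$ cells. Group the completed runs into consecutive triples, and trim each run to $b^2$ cells. Each triple, read as $Q,M,P$, is a switch. The inequalities follow from the order of traversal. A slot meets only one box of the antidiagonal, so it lies in at most $b$ cells of $M$.

Before trimming, fewer than $5b^2$ cells of each antidiagonal lie outside the triples. If $s_{xy}\ge b$, this leaves out at most $10b\,s_{xy}$ cells between $x$ and $y$. If $s_{xy}<b$, there are at most $s_{xy}^2\le b\,s_{xy}$ cells between them altogether. By Lemma \ref{l:scale}(ii), the total left out is at most $20b|A|/a\le|A|/(20t)\le|B|/2$. The middles retain at least a sixth of the other cells.
\end{proof}

Regard the middle cells as the edges of a bipartite graph on the slots. Repeatedly delete vertices of degree less than $\delta=nw/(192t)$. There are fewer than $n^2$ slots, so at most $|A|/(192t)$ edges are lost. The remaining graph $G$ has
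\begin{equation}\label{e:G}
|E(G)|=\Omega(|A|)\qquad\text{and minimum degree at least }\delta=\Omega(nw).
\end{equation}

\subsection{A random circuit}
\begin{prop}[Balanced supersaturation]\label{p:spread}
Let $A$ satisfy (\ref{e:size}), and put $\tau=1/(nw\lambda)$. There is a random circuit $\Gamma\subseteq A$ such that, for every non-empty $L\subseteq A$,
\[
\Pr[L\subseteq\Gamma]\le K\,\tau^{|L|-1}/|A|,
\]
where $K$ depends only on $t$.
\end{prop}
\begin{proof}
\textbf{Step 1: a walk that returns to its first object.}
Let $\pi$ be the law of simple random walk $v_0,\dots,v_\ell$ on $G$, started at a $Y$-slot chosen with probability proportional to its degree. Thus
\[
\pi(v_0,\dots,v_\ell)=\frac1{|E(G)|}\prod_{i=1}^{\ell-1}\frac1{\deg v_i}.
\]
This law is invariant under reversal, and each edge $e_i=\{v_{i-1},v_i\}$ is uniform on $E(G)$. Given $v_t$, the two halves of the walk, read outwards, are independent random walks.

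Let $\varphi(v,z)$ be the probability that a $t$-step random walk from $v$ ends in a slot of $z$. If $v_0$ and $v_\ell$ are slots of the same object $z$, put
\[
\mu(v_0,\dots,v_\ell)=\pi(v_0,\dots,v_\ell)/\varphi(v_t,z).
\]
Otherwise put $\mu(v_0,\dots,v_\ell)=0$. This is a conditionally independent coupling, of the kind used in \cite{sze}. Summing over either half shows that $\mu$ is a probability measure, and that the other half has the same law as under $\pi$. So each $e_i$ is still uniform, and given $v_t$ the object $z$ has law $\varphi(v_t,\cdot)$.

Sample the walk from $\mu$. Let $\mathcal G$ be the event that $\varphi(v_t,z)\ge1/(2n)$ and that the rank of $v_\ell$ is at most the rank of $v_0$. The first condition has probability at least $1/2$ and is invariant under reversal. Therefore
\begin{equation}\label{e:good}
\mu(\mathcal G)\ge\tfrac14,\qquad\mu\le2n\,\pi\ \text{ on }\mathcal G.
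\end{equation}

\textbf{Step 2: strict inequalities.}
Each $e_i$ lies in the middle of a unique switch $(P,M,Q)$ of our family. Choose $p_i$ uniformly from $Q$ if $i$ is odd, and from $P$ if $i$ is even, independently given the walk. Let $x_i$ be the object of $v_i$. In both cases
\[
p_i(x_{i-1})>\operatorname{rank}v_{i-1},\qquad p_i(x_i)<\operatorname{rank}v_i.
\]
This gives (\ref{e:circuit}) for $i<\ell$, and on $\mathcal G$ also for $i=\ell$.

\textbf{Step 3: prescribed cells.}
We claim that, for any $J\subseteq\{1,\dots,\ell\}$ of size $j\ge1$ and any cells $(g_i)_{i\in J}$, not necessarily distinct,
\begin{equation}\label{e:claim}
\Pr[\mathcal G,\ p_i=g_i\text{ for }i\in J]=O(\tau^{j-1}/|A|).
\end{equation}
We may assume that each $g_i$ lies in the part $P$ or $Q$ of a switch that the parity of $i$ requires. Let $M_i$ be the middle of that switch. The three parts of a switch have equal size, so the left side of (\ref{e:claim}) equals
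\begin{equation}\label{e:avg}
\E_\gamma\,\mu(\mathcal G,\ e_i=\gamma_i\text{ for }i\in J),
\end{equation}
where the $\gamma_i\in M_i$ are independent and uniform. For $j=1$ this is at most $1/|E(G)|$, as required.

Let $j\ge2$, and suppose that $J$ consists of $h$ maximal intervals of integers. If $i,i+1\in J$, a non-zero contribution requires $\gamma_i$ and $\gamma_{i+1}$ to have the same slot on the side of $G$ that contains $v_i$. Given the earlier choices, this has probability at most $b/b^2=1/b$. There are $j-h$ such requirements.

When they hold, the cells $\gamma_i$ prescribe the walk at $j+h$ different times. Under $\pi$, the first two prescribed vertices occur with probability at most $1/|E(G)|$. Each later one occurs with conditional probability at most $1/\delta$. By (\ref{e:good}), the quantity (\ref{e:avg}) is at most
\begin{equation}\label{e:basic}
\frac{2n}{|E(G)|}\;b^{-(j-h)}\,\delta^{-(j+h-2)}.
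\end{equation}
Recall (\ref{e:G}), that $b=\Theta(a)$, and that $a\ge w\ge\lambda$. Note also that $\tau=D/(nw^2)$. There are three cases.
\begin{itemize}
\item Suppose $h\ge2$. Then $n\delta^{-(h-1)}=O(w^{-(h-1)})$. So (\ref{e:basic}) is $O((nw^2)^{-(j-1)}/|A|)$, which suffices.
\item Suppose $j=\ell$, so that $h=1$. Then (\ref{e:basic}) is $O(n(nw^2)^{-(\ell-1)}/|A|)$. This is $O(\tau^{\ell-1}/|A|)$ because $n=D^{\ell-1}$.
\item Suppose $h=1$ and $j<\ell$. Then $1\notin J$ or $\ell\notin J$. Since $\pi$ is reversible, it suffices to treat $\ell\notin J$. The measure $\mu$ only charges walks for which $v_\ell$ belongs to the object of $v_0$. Given $v_0,\dots,v_{\ell-1}$, this has $\pi$-probability at most $aD/\delta$, by Lemma \ref{l:scale}(i) at the $X$-slot $v_{\ell-1}$. So we may multiply (\ref{e:basic}) by $aD/\delta$. Since $naD/(\delta b)=O(1/\lambda)$, the result is
\[
O\big(\lambda^{-1}b^{-(j-2)}\delta^{-(j-1)}/|A|\big)=O(\tau^{j-1}/|A|).
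\]
\end{itemize}
This proves (\ref{e:claim}).

\textbf{Step 4: distinct cells.}
For $i\ne i'$, summing (\ref{e:claim}) over $g_i=g_{i'}\in A$ gives $\Pr[\mathcal G,\ p_i=p_{i'}]=O(\tau)=O(1/n)$. So with probability at least $1/5$, the event $\mathcal G$ holds and the $p_i$ are distinct. Condition on this event, and take $\Gamma=\{p_1,\dots,p_\ell\}$. The proposition follows by summing (\ref{e:claim}) over the at most $\ell^\ell$ assignments of indices to the cells of $L$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The number of $k$-concordant ranking systems}\label{s:count}

\subsection{Containers}
We use the container lemma of \cite{bms,st} in the form given by Nenadov and Pham \cite[Lemma 2.1]{np}.

\begin{lem}[Container lemma]\label{l:container}
For all $\ell$ and $K$ there is $\eta>0$ with the following property. Let $0<\tau\le1$. Suppose that an $\ell$-uniform hypergraph on $A$ has a random edge $\Gamma$ with $\Pr[L\subseteq\Gamma]\le K\tau^{|L|-1}/|A|$ for all non-empty $L\subseteq A$. Then every set $I\subseteq A$ that contains no edge has a subset $F$ with
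\[
|F|\le\ell\tau|A|,\qquad I\subseteq F\cup C(F),
\]
where $C(F)\subseteq A$ is determined by $F$ and $|C(F)|\le(1-\eta)|A|$.
\end{lem}

\begin{prop}\label{p:upper}
For each $t\ge2$ there is $C>0$ such that at most $(C\,nD)^N$ ranking systems on $S$ have no directed cycle of length exactly $2t$.
\end{prop}
\begin{proof}
We may assume that $n$ is large. Put $\zeta=1/(nD)$. For a set $A$ of cells, let $Z(A)=\sum_I\zeta^{|I|}$, where $I$ ranges over the subsets of $A$ that contain no circuit. Write $|A|=\lambda n^3D$, so that $\zeta|A|=\lambda n^2$. If $\lambda<1$, then $Z(A)\le(1+\zeta)^{|A|}\le e^{n^2}$.

If $\lambda\ge1$, Proposition \ref{p:spread} and Lemma \ref{l:container} apply, with $\tau|A|=n^2/\lambda$. Splitting $I$ into $F$ and $I\setminus F$ gives
\[
Z(A)\le\Big(\sum_{F\subseteq A,\ |F|\le\ell n^2/\lambda}\zeta^{|F|}\Big)\max_{|A'|\le(1-\eta)|A|}Z(A').
\]
The sum is at most
\[
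\lambda^{2\ell n^2/\lambda}(1+\zeta/\lambda^2)^{|A|}\le\exp\Big(n^2\,\frac{2\ell\log\lambda+1}{\lambda}\Big)=\exp\big(O(n^2\lambda^{-1/2})\big).
\]
Start with the set $A_0$ of all cells, and iterate until $\lambda<1$. Each step multiplies $\lambda$ by at most $1-\eta$. Reading the steps backwards, the values of $\lambda^{-1/2}$ sum to at most $\sum_{i\ge0}(1-\eta)^{i/2}=O(1)$. Hence $Z(A_0)\le e^{O(n^2)}$. Each system $r$ without a directed $2t$-cycle contributes $\zeta^N$ to $Z(A_0)$ through $I(r)$, and the bound follows.
\end{proof}

\subsection{Conclusion: the counting theorem}
\begin{theorem}[Main theorem]\label{th:main}
Fix an integer $k\ge2$, and let $t=\lfloor k/2\rfloor$. There are an absolute constant $c>0$ and a constant $C_k$ such that, for all $n\ge2$,
\[
\Big(c\,n^{\frac{2t}{2t-1}}\Big)^{\binom n2}\le R_k(n)\le\Big(C_k\,n^{\frac{2t}{2t-1}}\Big)^{\binom n2}.
\]
In particular, $\log R_k(n)=\frac t{2t-1}\,n^2\log n+O_k(n^2)$.
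\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{p:lower}. The upper bound is (\ref{e:all}) for $t=1$ and Proposition \ref{p:upper} for $t\ge2$.
\end{proof}

\subsection{Application: learning from triplet queries}
A learner knows that $r$ is $k$-concordant, and may ask for triplet comparisons adaptively. Sorting each $r_x$ separately takes $n^2\log_2n+O(n^2)$ queries.

\begin{cor}
For fixed $k$, the optimal worst-case number of queries needed to determine $r$ is $\frac t{2t-1}\,n^2\log_2n+O_k(n^2)$.
\end{cor}
\begin{proof}
At least $\log_2R_k(n)$ binary answers are needed. Fredman \cite{fre} proved that an ordering of $m$ items, known to lie in a given family $\mathcal O$, can be found with at most $\log_2|\mathcal O|+2m$ comparisons. Apply this to the $n(n-1)$ items $(x,y)$, ordered first by $x$ and then by $r_x(y)$. Each comparison is either known in advance or a triplet query.
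\end{proof}

To leading order, 3-concordance saves no queries, while 4-concordance saves a third of them. The corollary makes no claim about running time.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cycle lengths that grow with $n$}\label{s:long}

\subsection{Overview}
The constant $C_k$ obtained above grows with $k$. We now give a separate argument, with a weaker exponent but absolute constants.

Fix the sums $r_x(y)+r_y(x)$ for all pairs, which can be done in at most $(2n)^N$ ways. Encode each $k$-concordant system with these sums by the vector $f\in\Z^N$ with $f_{xy}=r_x(y)$ for $x<y$. Let $\F$ be the set of these vectors. We bound $|\F|$ by showing that few coordinates can vary independently. We shall use the estimates
\begin{equation}\label{e:ball}
\sum_{i\in\Z}e^{-|i|/\sigma}\le3\sigma,\qquad\#\{f\in\Z^d:\|f\|_1\le\sigma d\}\le(3e\sigma)^d\qquad(\sigma\ge1).
\end{equation}
The second follows from the first by summing $e^{d-\|f\|_1/\sigma}$ over $\Z^d$.

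\subsection{Shattered patterns}
\begin{defn}
A \emph{pattern} is a set $E$ of coordinates, possibly empty, together with integers $(c_e)_{e\in E}$. A set $\F'\subseteq\Z^N$ \emph{shatters} it at scale $b$ if, for each $E'\subseteq E$, some $f\in\F'$ has $\lfloor f_e/b\rfloor>c_e$ on $E'$ and $\lfloor f_e/b\rfloor<c_e$ on $E\setminus E'$.
\end{defn}

\begin{lem}\label{l:moore}
If $\F$ shatters a pattern at an even integer scale $b$, then $|E|\le16n^{1/t}N/b$.
\end{lem}
\begin{proof}
Let $e=xy\in E$. Because $r_x(y)+r_y(x)$ is fixed, there are intervals $J_x,J_y\subseteq\{1,\dots,n-1\}$, each of $b$ integers, with the following property. One alternative for $e$ puts $r_x(y)$ above $J_x$ and $r_y(x)$ below $J_y$, and the other does the reverse.

Cut the ranks into consecutive blocks of length $b/2$, ignoring any incomplete block. Each of $J_x,J_y$ contains a block; choose one. Form a graph $H$ whose vertices are the pairs (object, block), with one edge for each $e\in E$ joining its two chosen blocks. It has at most $2n^2/b$ vertices.

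We claim that $H$ has no trail $v_0,\dots,v_j$, with $1\le j\le2t$, whose ends belong to the same object. Given such a trail, reverse it if necessary so that the block of $v_j$ is not above that of $v_0$. Let $x_i$ be the object of $v_i$. The pairs $x_{i-1}x_i$ are distinct. By shattering, some system in $\F$ has $r_{x_{i-1}}(x_i)$ above the block of $v_{i-1}$ and $r_{x_i}(x_{i-1})$ below the block of $v_i$, for every $i$. That system has a directed $j$-cycle, a contradiction.

If $|E|>(n^{1/t}+1)|V(H)|$, some subgraph has minimum degree greater than $n^{1/t}+1$. More than $n$ non-backtracking walks of length $t$ start at any vertex of this subgraph, so two of them end in the same object. Delete their common initial segment and join the remainders. The result is a non-backtracking walk of length between $2$ and $2t$ with ends in one object. It is a path or it contains a cycle, and both contradict the claim. So $|E|\le4n^{2+1/t}/b$, and $n^2\le4N$ finishes the proof.
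\end{proof}

The next lemma is a version of the separating-tree argument of Mendelson and Vershynin \cite{mv}. Its use at successive scales follows Rudelson and Vershynin \cite{rv}.

\begin{lem}\label{l:sep}
Let $\F'\subseteq\Z^N$ be finite and non-empty, with $\|f-g\|_1>10bN$ for all distinct $f,g\in\F'$. Then $\F'$ shatters at least $|\F'|^{1/2}$ patterns at scale $b$.
\end{lem}
\begin{proof}
Use induction on $|\F'|$. A singleton shatters the empty pattern. Otherwise, independent uniform $f,g\in\F'$ satisfy $\E|f_e-g_e|>5b$ for some coordinate $e$. Put $\xi=\lfloor f_e/b\rfloor$, and let $m$ be an integer median of $\xi$. Two independent copies of $\xi$ have mean distance greater than $4$, so $\E|\xi-m|>2$.

By symmetry assume that $\sum_{j\ge1}T_j>1$, where $T_j=\Pr[\xi\ge m+j]\le\frac12$. Then $T_{j+1}>T_j/2\ge T_j^2$ for some $j\ge1$. Let $\F_-$ and $\F_+$ be the parts of $\F'$ on which $\xi<m+j$ and $\xi>m+j$. Both are non-empty, and
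\[
|\F_-|^{1/2}+|\F_+|^{1/2}=\big(\sqrt{1-T_j}+\sqrt{T_{j+1}}\big)|\F'|^{1/2}\ge|\F'|^{1/2}.
\]
A pattern shattered by either part is shattered by $\F'$. A pattern shattered by both cannot involve $e$. Adjoining $e$ to it, with $c_e=m+j$, gives a further pattern that is shattered by $\F'$ and by neither part. So the count for $\F'$ is at least the sum of the counts for the two parts.
\end{proof}

\subsection{The logarithmic threshold}
\begin{theorem}\label{th:long}
There are absolute constants $c,C>0$ such that, for all integers $n,k\ge2$,
\[
\big(c\,n^{1+1/(2t-1)}\big)^N\le R_k(n)\le\big(C\,n^{1+1/t}\big)^N.
\]
Consequently, for $k=k(n)$, we have $R_k(n)\le e^{O(n^2)}R_\infty(n)$ if and only if $k=\Omega(\log n)$.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{p:lower}. Put $w=16n^{1/t}$, let $b\ge w$ be a power of two, and set $\theta=w/b\le1$. Fix $g\in\F$. Among the points of $\F$ within $\ell_1$-distance $20bN$ of $g$, take a maximal set $\F'$ with pairwise distances greater than $10bN$.

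A pattern shattered by $\F'$ has $|E|\le\theta N$, by Lemma \ref{l:moore}. It also has $\sum_{e\in E}|c_e-\lfloor g_e/b\rfloor|\le20N$. Indeed, some $f\in\F'$ lies on the far side of $c_e$ from $g$ in every coordinate $e\in E$, and then $|f_e-g_e|\ge b\,|c_e-\lfloor g_e/b\rfloor|$. So the weight
\[
\theta^{2(|E|-\theta N)}\exp\Big(20\theta N-\theta\sum_{e\in E}|c_e-\lfloor g_e/b\rfloor|\Big)
\]
is at least $1$ for each shattered pattern. By (\ref{e:ball}), the weights of all patterns sum to at most $\theta^{-2\theta N}e^{20\theta N}(1+3\theta)^N$. Lemma \ref{l:sep} gives
\begin{equation}\label{e:cover}
\log|\F'|\le\theta N\big(46+4\log(1/\theta)\big).
\end{equation}

By maximality, the balls of radius $10bN$ about $\F'$ cover the points of $\F$ within distance $20bN$ of $g$. Begin with $b$ so large that one ball covers $\F$, and halve $b$ repeatedly while $b\ge w$. The bounds (\ref{e:cover}) sum to $O(N)$. So $\F$ is covered by $e^{O(N)}$ balls of radius $20wN$, and (\ref{e:ball}) gives $|\F|\le(O(w))^N$. Multiplying by $(2n)^N$ proves the upper bound.

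Taking $t=\lceil\log_2n\rceil$, and using Proposition \ref{p:lower}, we get $R_\infty(n)^{1/N}=\Theta(n)$. Hence $(R_k(n)/R_\infty(n))^{1/N}$ lies between constant multiples of $n^{1/(2t-1)}$ and $n^{1/t}$. It is bounded exactly when $t=\Omega(\log n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The uniform null model}\label{s:null}

\subsection{The 4-cycles do not disappear}
A \emph{4-loop} consists of the pairs $x_1x_2,x_2x_3,x_3x_4,x_4x_1$ on four distinct objects. It is \emph{cyclic} if these form a directed cycle in either direction. In a uniform 3-concordant system, a given 4-loop is cyclic with probability $8/450$ for $n=4$, and about $1.2\%$ in simulations for $n=8,9$. A heuristic in \cite[Section 7.6.1]{dgl} suggests that this probability falls by a factor of about $0.91$ with each further object. The case $k=4$ of Theorem \ref{th:main} shows that it does not tend to zero.

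\begin{theorem}\label{th:four}
For every $L>0$ there is $\varepsilon>0$ such that, for large $n$, a uniform 3-concordant system has at least $\varepsilon n^4$ cyclic 4-loops with probability at least $1-e^{-Ln^2}$. In particular, the probability that a given 4-loop is cyclic is bounded away from zero as $n\to\infty$.
\end{theorem}
\begin{proof}
Fix a large integer $m$, put $\varepsilon=1/(2m^4)$, and let $n\ge m$. Let $B\subseteq W_3(n)$ consist of the weight arrays with fewer than $\varepsilon n^4$ cyclic 4-loops. We may assume that $\vol B>0$.

A random set of $m$ objects contains four given objects with probability at most $(m/n)^4$. So the restriction $U'$ of Lemma \ref{l:restrict} has no cyclic 4-loop with probability at least $1/2$. In that case it is 4-concordant, by the first part of Lemma \ref{l:layer}. Theorem \ref{th:main} and (\ref{e:all}) give $P_4(m)\le(30C_4m^{-2/3})^{\binom m2}$. Lemma \ref{l:restrict} now yields
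\[
\frac{\log\vol B}N\le O(1)-\frac13\log m.
\]
Since $P_3(n)\ge16^{-N}$, a large enough $m$ makes $\vol B/P_3(n)\le e^{-Ln^2}$. The last assertion follows by symmetry, as there are fewer than $n^4$ loops.
\end{proof}

\subsection{Distance from metrics}
Let the distance between two ranking systems be $\sum_x\sum_{y\ne x}|r_x(y)-r'_x(y)|$.

\begin{lem}\label{l:near}
For an integer $1\le b\le n$, at most $n^{n^2/b}(1800\,nb)^N$ ranking systems lie within distance $bn^2$ of some concordant system.
\end{lem}
\begin{proof}
A concordant system $r'$ is induced by a linear order on the pairs. Read the pairs in this order, and write down the letter $x$ whenever the number of pairs read that contain $x$ reaches a positive multiple of $b$. The word has length $n\lfloor(n-1)/b\rfloor$, so there are at most $n^{n^2/b}$ possible words.

The numbers $\lfloor(r'_x(y)-1)/b\rfloor$ and $\lfloor(r'_y(x)-1)/b\rfloor$ count the letters $x$ and $y$ in one prefix of the word. Given the word, they have at most $2n/b+1\le3n/b$ joint values. So the rounded array $(b\lfloor(r'_x(y)-1)/b\rfloor)_{x\ne y}$ takes at most $n^{n^2/b}(3n/b)^N$ values.

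A system within distance $bn^2$ of $r'$ is within distance $6bN$ of this array. By (\ref{e:ball}) in dimension $2N$, there are at most $(9eb)^{2N}$ such systems for each array. Finally, $243e^2<1800$.
\end{proof}

\begin{cor}\label{c:far}
For each integer $k\ge3$ there is $\varepsilon>0$ such that, for large $n$, with probability at least $1-e^{-n^2}$ a uniform $k$-concordant system is at distance more than $\varepsilon n^2D$ from every concordant system. For $k=3$, it then differs from every concordant system in at least $\varepsilon n^3/2$ triplet comparisons.
\end{cor}
\begin{proof}
Take $b=\lceil\varepsilon D\rceil$ in Lemma \ref{l:near}, so that $n^{n^2/b}=e^{o(n^2)}$. Divide by the lower bound $(c\,nD)^N$, and choose $\varepsilon$ small.

The number of comparisons on which two systems differ is the least number of swaps of consecutively ranked objects that turns one into the other. Each swap changes the distance by at most $2$, and $D=n$ when $k=3$.
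\end{proof}

\subsection{The consecutive transposition walk}
The walk of \cite[Section 7.5]{dgl} starts from a concordant system. At each step it proposes a uniformly random swap of two consecutively ranked objects in one ranking. It accepts if the result is 3-concordant. That paper asks whether equilibrium is reached in $O(n^3)$ or $O(n^2\log n)$ steps. Neither is enough.

\begin{cor}
There is $c'>0$ such that, after any $T\le c'n^4/\log n$ steps, the law of the walk is at total variation distance $1-o(1)$ from the uniform law on 3-concordant systems. The same holds for the uniform law on the systems that the walk can reach.
\end{cor}
\begin{proof}
All concordant systems are reachable from each other, by swapping neighbors in a linear order on the pairs. Restrict the layering of Example \ref{ex:tree} to $n$ of the $2^h$ strings, where $n\le2^h<2n$. The systems that respect it are connected by swaps within layers, and one of them is concordant. They form a proportion at least $4^{-2n^2}$ of all systems.

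So both uniform laws are spread over $(\Omega(n^2))^N$ systems. By the proof of Corollary \ref{c:far}, there is $\varepsilon>0$ for which both give mass $1-o(1)$ to the systems at least $\varepsilon n^3$ swaps away from every concordant system.

The transition matrix is symmetric. By the Carne--Varopoulos bound \cite{car}, after $T$ steps the walk is at a given state $d$ moves from its start with probability at most $2e^{-d^2/(2T)}$. The distant systems therefore have total probability at most $2n^{n^2}e^{-\varepsilon^2n^6/(2T)}$. This tends to zero if $c'=\varepsilon^2/4$.
\end{proof}

\subsection{Open problems}
\subsubsection{The constants for $k=3$}
We have not determined the constant $\rho$ of Proposition \ref{p:rho}. Nor does Theorem \ref{th:four} show that the probability of a cyclic 4-loop converges. Does it converge, and is the limit close to the simulated $1.2\%$?

\subsubsection{The cost of odd cycles}
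Theorem \ref{th:main} gives $R_{2t+1}(n)\ge e^{-O_t(n^2)}R_{2t}(n)$. For $t=1$ the ratio is $e^{-\Theta(n^2)}$. Is that true for every fixed $t$? Can $C_k$ be taken independent of $k$?

\subsubsection{Efficient sampling}
It remains open whether a nearly uniform 3-concordant system can be sampled in polynomial time. Corollary \ref{c:far} shows that slightly perturbing a metric cannot produce one.

\end{document}
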